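# Improving Everyone is an Integrability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can raise the average qualification of a strategic population while lowering that of many of its members. We ask when, in the causal framework of Miller, Milli and Hardt, a single classifier can improve every individual who is able to improve. For quadratic costs and manipulable causes, we prove a dichotomy governed by the children of the label. On one side, an explicit score, computed from the causal graph and the observational distribution, improves everyone. It needs no additivity or monotonicity of the noise. On the other side, there are models in which almost everyone can improve, yet every classifier that helps some people harms others. Knowing the full causal model does not remove this obstacle. For unknown costs and any set of manipulable features, we determine exactly which causal graphs always admit a score that cannot be gamed.

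## 1 Introduction

The same change of habits can help one job applicant and hurt another. An employer who publishes a scoring rule advises both through that one rule. Miller, Milli and Hardt (2020), henceforth MMH, define the improvement of an individual as a counterfactual conditioned on all of her features. They then study its population average, and prove that making the average positive requires causal knowledge. The individual quantity plays no further part in their reduction from edge orientation to incentive design.

Suppose the causal knowledge is granted. Can one classifier improve everyone who is able to improve?

The difficulty comes from the conditioning. A test score does not cause skill, but it is evidence about what works for the person who obtained it. The direction of improvement therefore varies across feature space and forms a vector field. Best responses, in contrast, follow gradients. We give two exact criteria for when the field and the gradients can be reconciled.

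### 1.1 Known Costs

Let the causes of the label be manipulable at a quadratic cost. For diagonal costs, Theorem 4.1 has a simple form. Everyone can be improved, in every smooth model on the graph, if and only if the label has at most one parent or the graph has no triangle

$$V\to Y\to Z,\qquad V\to Z .$$

For general quadratic costs, complementarities between features act like the edge $V\to Z$.

The positive half is explicit. Suppose a fixed test score $Z$ measures skill with additive error. Then it suffices to score each person by the probability that a peer with the same causal features would beat her test result. Skill may depend on those features and on unobserved talent in any smooth way.

The negative half applies to all classifiers, however irregular and however large their rewards. We construct closed curves of individuals, each of whom would gain by stepping toward the next. Around such a curve, the gains and losses induced by any classifier cancel exactly.

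### 1.2 Unknown Costs

Much work on strategic classification posits a *qualification function*, a single score whose increase means improvement. MMH interpret it as a deterministic equation for the label. We show that a local version exists far more generally, and Theorem 5.1 lists the graphs on which it always does. On those graphs, one classifier makes every rational move an improvement, simultaneously for all sufficiently steep costs. On every other graph, there is a model in which a smooth classifier that is safe for all costs gives no marginal incentive at all.

### 1.3 Related Work

Kleinberg and Raghavan (2019), Haghtalab et al. (2020) and Shavit et al. (2020) design incentives in models where the benefit of an action is shared by all agents or is a function of the features it changes. Horowitz and Rosenfeld (2023), Góis et al. (2026) and Avasarala et al. (2026) study accuracy, robustness and stability under causal responses.

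Three works are closer to ours. Bechavod et al. (2022) give do-no-harm conditions for subgroups in a linear model, where harm arises from unequal information about the rule. Ahmadi et al. (2022) maximize improvement subject to no gaming in a given finite instance. König et al. (2023) use a fully specified structural model to make individual recommendations, which need not be best responses to a common score. To our knowledge, no earlier work gives a graphical criterion for improving every individual, or for the existence of a qualification function.

We borrow several tools. Lemma 3.1 combines the identification of average structural derivatives by Hoderlein and Mammen (2007) with the chain rule along paths, which Chesher (2003) used for monotone triangular systems. Our use of the agent's value function follows Rochet (1987). Cycles as an obstruction to integrability go back to Ville (1946) and Hurwicz and Richter (1979) in consumer theory. The field in our counterexample is the cellular flow of Taylor and Green (1937).

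## 2 Causal background

Fix a directed acyclic graph $G$ on real features $X_1,\dots,X_n$ and a real label $Y$. A *model on $G$* makes each node a function of its parents and of its own noise, with the noises independent (Pearl, 2009). An equation may ignore some parents. Counterfactuals are computed by conditioning the noises on the observation and then intervening.

Write $\mathrm{PA}$ for the parents of $Y$, and put $V=X_{\mathrm{PA}}$ and $v=x_{\mathrm{PA}}$. The children of $Y$ are its *symptoms*. Let $S$ be the set of features that are symptoms or parents of symptoms. For a set $J$ of features, $\mathbb R^J$ denotes the vectors in $\mathbb R^n$ supported on $J$.

## 3 A First-Order Theory of Individual Improvement

### 3.1 The Agent Model

A set $A$ of features is *manipulable*, and the others are *frozen*. An individual with features $x$ chooses $a^*\in\mathbb R^A$ to maximize $f(x+a)-c(a;x)$. A *classifier* is any real function $f$ for which maximizers exist everywhere. Ties are broken by any measurable rule.

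A *quadratic cost* is $c(a;x)=\frac12a^\top Ca$, with $C$ positive definite on $\mathbb R^A$. We write $B$ for the inverse of $C$ on $\mathbb R^A$, padded with zeros to an $n\times n$ matrix.

The gain from an action and the improvement induced by $f$ are

$$\Gamma(x;a)=\mathbb E\big[Y_{X_A:=x_A+a_A}-Y\mid X=x\big],\qquad I(f;x)=\Gamma(x;a^*),\qquad I(f)=\mathbb E\,I(f;X).$$

These are Definitions 3.3 and 3.4 of MMH, with one change of convention. We hold a manipulable coordinate fixed when $a_i=0$, whereas they let it follow its structural equation. The conventions agree when every coordinate in $A$ changes. They also agree when the manipulable features that influence $Y$ are not influenced by other manipulable features, as in all of our counterexamples.

### 3.2 The Causal Model

A *route* is a directed path from a manipulable feature to $Y$ that contains no other manipulable feature. The interior nodes of routes are *mediators*. We call a model *regular* if it satisfies the following smoothness conditions.

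**Assumption 3.1.**

1. $Y=g(V,U_Y)$, with $g$ smooth in $v$. The supremum of $|g|$, and of each derivative, over any compact set of $v$ has finite moments of all orders.
2. Each symptom has a positive smooth density given its parents. This density and each of its derivatives are bounded, uniformly in $y$, on compact sets of features.
3. Each mediator $X_k=g_k(\mathrm{PA}_k,U_k)$ has a positive conditional density $p_k$ and a smooth conditional distribution function $F_k$. The function $g_k$ is smooth in the parents. Its first two derivatives are bounded, uniformly in the noise, wherever the parents and the value of $g_k$ are bounded.

The noises may have any dimension and need not act monotonically.

Let $K(x,y)$ be the product of the conditional densities of the symptoms, and let $H(x,y)=\int_0^yK(x,s)\,ds$. Both depend on $x$ only through $x_S$. Writing $g$ for $g(v,U_Y)$, define the smooth functions

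$$N(x)=\mathbb E\,K(x,g),\qquad \psi(x)=\mathbb E\big[K(x,g)\nabla g\big]\in\mathbb R^{\mathrm{PA}},\qquad q(x)=\mathbb E\,H(x,g).$$

Since $\partial_yH=K$, the chain rule gives

$$\nabla q-\psi\in\mathbb R^S. \tag{1}$$

This identity is the source of the integrability below. Note that $q(x)=\mathbb E[H(x,Y)\mid V=v]$, and that $\psi(x)$ is the gradient of $\mathbb E[H(x,Y)\mid V=v']$ at $v'=v$. So when $X$ has a positive density, $G$ and the observational distribution determine $N$, $\psi$ and $q$.

### 3.3 The Improvement Field

Give an edge $l\to k$ into a mediator the weight $-\partial_lF_k/p_k$, and an edge $l\to Y$ the weight $\psi_l/N$. The *improvement field* $W(x)\in\mathbb R^A$ is defined by

$$W_i(x)=\sum_{\text{routes from }i}\ \ \prod_{\text{edges of the route}}\text{weight}(x).$$

**Lemma 3.1.** *In a regular model, for every compact $\mathcal X$ there are $L,\delta>0$ such that, for almost every $x\in\mathcal X$,*

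$$|\Gamma(x;a)-W(x)\cdot a|\le L|a|^2\qquad\text{whenever }|a|\le\delta .$$

*If there are no mediators, this holds at every $x\in\mathcal X$ for the version*

$$\Gamma(x;a)=\mathbb E\big[K(x,g)\,\big(g(v+a_{\mathrm{PA}},U_Y)-g\big)\big]/N(x). \tag{2}$$

The proof is in Appendix A. We use version (2) whenever it applies, and call $x$ *improvable* if $W(x)\ne0$.

Let $f$ be bounded and $C^1$, and let the cost be quadratic. As $t\downarrow0$, best responses to $tf$ tend to zero and satisfy $a=tB\nabla f(x+a)$. Hence, wherever the lemma applies,

$$\lim_{t\downarrow0}I(tf;x)/t=W(x)^\top B\,\nabla f(x). \tag{3}$$

The field is identified even though the gain is not.

**Example 3.1.** Let $Y=V+U_1\cos\omega V+U_2\sin\omega V$ and $Z=Y+U_Z$, with standard normal noises. No observational or interventional distribution depends on $\omega$. Yet $\Gamma(x;a)=a+\frac12(z-v)(\cos\omega a-1)$ does. The field is $W=1$ for all $\omega$.

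## 4 Improving Everyone Depends on the Symptoms

In this section the cost is quadratic and $\mathrm{PA}\subseteq A$. There are then no mediators, and $W=\psi/N$. This includes the setting of MMH's Example 3.1, where every feature is manipulable.

### 4.1 The Problem

**Definition 4.1.** A classifier *improves everyone* in $\mathcal X$ if $I(f;x)>0$ at every improvable $x\in\mathcal X$ and $I(f;x)\ge0$ at every other $x\in\mathcal X$.

The obstruction is a periodic orbit of the improvement field.

**Lemma 4.1.** *Suppose $\Gamma(x;a)=W(x)\cdot a$ for all $x$ and $a$. Let $\gamma$ solve $\dot\gamma=BW(\gamma)$ with period $\tau$. Then every classifier satisfies*

$$\int_0^\tau I(f;\gamma(s))\,ds=0 .$$

*Proof.* Let $u(x)$ be the optimal utility at $x$, attained by $a^*$. For $d\in\mathbb R^A$, the individual at $x+d$ can reach the same destination by playing $a^*-d$. Therefore

$$u(x+d)\ge u(x)+d^\top Ca^*-\tfrac12d^\top Cd. \tag{4}$$

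So $u$ plus a quadratic is convex on $x+\mathbb R^A$, and $u\circ\gamma$ is Lipschitz. At a time $s$ where $u\circ\gamma$ is differentiable, apply (4) with $d=\gamma(s+\epsilon)-\gamma(s)$, and let $\epsilon\to0$ from both sides. This gives

$$(u\circ\gamma)'(s)=\dot\gamma^\top Ca^*=W\cdot a^*=I(f;\gamma(s)).$$

Now integrate over one period. ∎

The lemma does not use Assumption 3.1 beyond the definition of $W$, nor the inclusion $\mathrm{PA}\subseteq A$.

### 4.2 A Dichotomy for Quadratic Costs

Consider the following condition on the graph and the cost:

$$|\mathrm{PA}|\le1,\quad\text{or}\quad B_{ij}=0\ \text{ for all }i\in\mathrm{PA},\ j\in S. \tag{$\star$}$$

Since $B_{ii}>0$ for $i\in \mathrm{PA}$, the second alternative excludes the triangle of Section 1.1. For diagonal costs it says nothing more.

**Theorem 4.1.**

*(a) If $(\star)$ holds, then in every regular model on $G$ and for every compact $\mathcal X$, some bounded smooth classifier improves everyone in $\mathcal X$.*

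*(b) If $(\star)$ fails, there is a regular model on $G$ in which almost every individual lies on a closed curve of improvable individuals, and no classifier improves everyone on that curve. In this model, every classifier with $I(f;X)\ge0$ almost surely has $I(f;X)=0$ almost surely.*

*Proof of (a).* We first find a gradient that is aligned with $W$ on the causal coordinates. We then make it the exact best response.

If $\mathrm{PA}$ is empty there is nothing to prove. Otherwise we claim there is a smooth $\phi$ with

$$(B\nabla\phi)_{\mathrm{PA}}=M(x)\,W_{\mathrm{PA}}, \tag{5}$$

where $M(x)$ is continuous and positive definite. Under the second alternative of $(\star)$, take $\phi=q$. By (1), equation (5) holds with $M=N\,B_{\mathrm{PA},\mathrm{PA}}$. If $\mathrm{PA}=\{i\}$, put $\eta=Be_i$ and

$$\phi(x)=\int_0^{x_i/\eta_i}W_i(x-s\eta)\,ds .$$

Then $\eta\cdot\nabla\phi=W_i$, which is (5) with $M=1$.

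Multiply $\phi$ by a smooth compactly supported function equal to one near $\mathcal X$, and define

$$f(x')=\min_{a\in\mathbb R^A}\ \Big\{t\phi(x'-a)+\tfrac12a^\top Ca\Big\}.$$

For small $t>0$ the objective is strongly convex in $a$. Thus $f$ is smooth, and $|f|\le t\|\phi\|_\infty$. By definition,

$$f(x+a)-\tfrac12a^\top Ca\le t\phi(x).$$

Equality holds exactly when $a$ is the minimizer defining $f(x+a)$, that is, when $a=tB\nabla\phi(x)$. This action is therefore the unique best response.

By (2), the gain depends only on $a_{\mathrm{PA}}$, which equals $tMW_{\mathrm{PA}}$ on $\mathcal X$. If $W(x)=0$, the gain is zero. Otherwise, for small $t$, Lemma 3.1 gives

$$I(f;x)\ge t\,W_{\mathrm{PA}}^\top MW_{\mathrm{PA}}-Lt^2|MW_{\mathrm{PA}}|^2 .$$

The eigenvalues of $M$ are bounded above and away from zero on $\mathcal X$. So one small $t$ makes the right side positive at every improvable $x\in\mathcal X$. ∎

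*Proof of (b).* We build a label that is linear in the features, with random slopes. A symptom then reveals just enough about the slopes to make the field rotate.

*Choice of slopes.* Pick $i\in\mathrm{PA}$ and $j\in S$ with $B_{ij}\ne0$. Pick a symptom $z$ that equals $j$ or is a child of $j$. Let $b=e_z$ if $(Be_z)_{\mathrm{PA}}\ne0$, and let $b=e_z+e_j$ otherwise. In both cases $b_z=1$, the vector $b$ is supported on $z$ and its parents, and $(Bb)_{\mathrm{PA}}\ne0$.

The form $\langle p,p'\rangle=p^\top Bp'$ is an inner product on $\mathbb R^{\mathrm{PA}}$. Let $b_0\in\mathbb R^{\mathrm{PA}}$ represent the nonzero functional $\langle b,\cdot\rangle$ on this space. As $|\mathrm{PA}|\ge2$, there is $b_1\in\mathbb R^{\mathrm{PA}}$ orthogonal to $b_0$ and of the same length. Put

$$\xi_1=\tfrac12(-b_0+b_1),\qquad \xi_2=\tfrac12(-b_0-b_1),\qquad \kappa=-\tfrac12\langle b_0,b_0\rangle\ne0 .$$

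The vectors $\xi_1,\xi_2$ are linearly independent, and

$$\langle\xi_r+b,\xi_s\rangle=\begin{cases}0&r=s,\\ \kappa&r\ne s.\end{cases} \tag{6}$$

*The model.* All features except $X_z$ are independent standard normals. Let $T'$ be uniform on $[0,2\pi]$, and set

$$Y=\Xi\cdot X+T,\qquad (\Xi,T)=(\xi_1,0),\ (\xi_2,0)\ \text{ or }\ (-\xi_1-\xi_2,\,T'),$$

each with probability $1/3$. Let $k_0$ be the density of the sum of a standard normal and an independent copy of $T'$. Give $X_z$ the conditional density

$$k_0(x_z)\big(1+\tfrac12\cos(y+b\cdot x)\big). \tag{7}$$

This integrates to one because $b_z=1$ and the characteristic function of $k_0$ vanishes at $1$. The model is regular, and $X$ has a positive density.

Write $\theta_r=(\xi_r+b)\cdot x$. We have $\mathbb E\,\Xi=0$, and the cosine in (7) averages to zero on the third branch. So (2) gives $\Gamma(x;a)=W(x)\cdot a$ for all $a$, with

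$$W=\frac{\xi_1\cos\theta_1+\xi_2\cos\theta_2}{D},\qquad D=6+\cos\theta_1+\cos\theta_2 . \tag{8}$$

*The orbits are closed.* A solution of $\dot x=BW$ stays in a plane spanned by $B\xi_1$ and $B\xi_2$. By (6), the pair $(\theta_1,\theta_2)$ is an affine coordinate system on that plane, and

$$\dot\theta_1=\kappa\cos\theta_2/D,\qquad \dot\theta_2=\kappa\cos\theta_1/D .$$

These equations conserve

$$h=\sin\theta_1-\sin\theta_2=2\cos\tfrac{\theta_1+\theta_2}2\,\sin\tfrac{\theta_1-\theta_2}2 .$$

The zero set of $h$ is a grid that cuts the plane into bounded squares. The field $W$ and the gradient of $h$ vanish only where $\cos\theta_1=\cos\theta_2=0$, and there $h\in\{0,\pm2\}$. For any other value of $h$, the orbit lies on a compact regular level curve with no equilibrium, so it is periodic. This covers almost every $x$. By Lemma 4.1, no classifier improves everyone on such an orbit.

*Harmless classifiers help no one.* The flow $\Phi_s$ of $BW$ consists of diffeomorphisms, so it preserves null sets. Suppose $I(f;\cdot)\ge0$ almost everywhere. By Fubini, for almost every $x$ we have $I(f;\Phi_sx)\ge0$ for almost every $s$. Lemma 4.1 turns this inequality into an equality. By Fubini again, there is an $s$ with $I(f;\Phi_sx)=0$ for almost every $x$. Hence $I(f;\cdot)=0$ almost everywhere. ∎

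In part (a), the function $\phi$ is computed from $G$, the cost and the observational distribution. Only the scale $t$ requires more, namely the constants of Lemma 3.1. Non-causal features can be indispensable to this score.

**Example 4.1.** Let $A=\mathrm{PA}$, and let the only symptom be a frozen test score $Z=Y+U_Z$. If $U_Z$ has distribution function $F$, then $H(x,y)=F(z)-F(z-y)$. Up to a function of $z$ alone,

$$q(v,z)=\Pr(Z>z\mid V=v).$$

This score can be computed without observing a single label.

In particular, take $Y=\varepsilon V$, the example in which MMH's Assumption 4.1 fails, with $\varepsilon$ and $U_Z$ standard normal. Once the test score is observed, $\Gamma(x;a)=a\,vz/(1+v^2)$. If the response depends only on the causal feature $V$, then half of those who move (from $v\neq0$) are harmed. The classifier built from $q$ improves everyone in $\mathcal X$ with $vz\neq0$.

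On the other side of the dichotomy, even average improvement can be impossible.

**Example 4.2.** Let $V=(V_1,V_2)$ be uniform on $[0,\pi]^2$. Define $Y$ as in the proof of (b), with $\xi_1=(-1,1)$ and $\xi_2=(-1,-1)$. With $\varphi$ the standard normal density, give $Z$ the conditional density

$$\varphi(z)\big(1+\tfrac12\tanh(z)\sin(y+2v_1)\big).$$

Let all three features be manipulable, at cost $\frac12|a|^2$. Again $\Gamma=W\cdot a$. If $p$ is the density of $X$, then

$$pW=\frac{\varphi(z)\tanh z}{3\pi^2}\,\big(-\sin v_1\cos v_2,\ \cos v_1\sin v_2,\ 0\big).$$

For each $z$, this field is divergence-free and tangent to the boundary of the square. By (4), $a^*=\nabla u$ almost everywhere. Integration by parts gives

$$I(f)=\int pW\cdot\nabla u=0\qquad\text{for every bounded classifier } f.$$

So the answer to MMH's good incentives problem, over bounded classifiers, is `Fail`. Yet almost every individual could gain without bound, and MMH's Assumption 4.1 holds for both edges into $Y$: move $V_i$ by the sign of $W_i$.

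Exact cancellation needs finely tuned parameters. The first-order obstruction does not.

**Proposition 4.1.** *If $(\star)$ fails, there are a regular model on $G$ and a compact set $\mathcal T$ with the following property. In every regular model on $G$ whose field is uniformly close enough to that model's field on $\mathcal T$, everyone in $\mathcal T$ is improvable, and every bounded $C^1$ function $f$ has $\lim_{t\downarrow0}I(tf;x)/t\le0$ at some $x\in\mathcal T$.*

The proof is in Appendix A.

## 5 Unknown Costs Require a Qualification Function

The classifier of Theorem 4.1 is tailored to the cost, which a decision-maker rarely knows. We now ask for one classifier that is safe for all costs. The set $A$ is arbitrary, so actions may reach the label through frozen mediators.

### 5.1 Qualification Functions

**Definition 5.1.** A *qualification function* is a smooth $Q$ such that $W=\lambda\nabla_AQ$ for some positive continuous function $\lambda$.

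**Definition 5.2.** A classifier is *ungameable on $\mathcal X$* if the following hold for almost every $x\in\mathcal X$, under every cost with $c(0;x)=0$ and $c(a;x)\ge|a|^2$.

1. Every action $a\ne0$ whose utility is at least that of staying put has $\Gamma(x;a)>0$.
2. If $x$ is improvable and the cost is quadratic, then staying put is not a best response.

The cost may differ between individuals and need not be smooth or convex. The first requirement does not assume that agents optimize.

The counterfactual framework does not guarantee a qualification function. On a periodic orbit from Theorem 4.1(b), each individual gains by stepping to a nearby point further along the orbit. An outcome-monotonic cost in the sense of MMH must charge for each of these steps, all the way around. This is impossible for the costs of Milli et al. (2019), which charge only for increases in a fixed score.

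### 5.2 A Graphical Criterion

Say that a manipulable feature $j$ *touches* a route if $j\in S$, or if $j$ is a parent of a node of the route other than the first.

**Theorem 5.1.** *For a graph $G$ and a manipulable set $A$, the following are equivalent.*

1. *Either (i) no route is touched by a manipulable feature other than its own first node, or (ii) all routes have the same second node and $A\cap S=\emptyset$.*
2. *Every regular model on $G$ has a qualification function.*
3. *In every regular model on $G$, for every compact $\mathcal X$, some bounded smooth classifier is ungameable on $\mathcal X$.*

*Proof.* **(1 ⇒ 2).** The weights along a route involve only its nodes, their parents and $x_S$. Under (i), $W_i$ therefore depends on no manipulable coordinate except $x_i$. Take $\lambda=1$ and

$$Q=\sum_{i\in A}\int_0^{x_i}W_i\big|_{x_i=s}\,ds .$$

Under (ii), suppose first that the common second node is $Y$. Then $W=\psi_A/N$, which equals $\nabla_Aq/N$ by (1). Take $Q=q$.

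Suppose instead that it is a mediator $k$. Then $W=-\omega\,\nabla_AF_k/p_k$, where $\omega$ sums the products of weights over the paths from $k$ to $Y$ that avoid $A$. No node after $k$ on such a path has a manipulable parent, since it would then be the second node of a route. Also $A\cap S=\emptyset$. Hence $\omega$ does not depend on $x_A$. Take $Q=-\omega F_k$ and $\lambda=1/p_k$.

**(2 ⇒ 3).** Let $f=t\chi Q$, where $\chi$ is smooth, compactly supported, and equal to one within distance $\delta$ of $\mathcal X$. An action that is as good as staying put satisfies

$$f(x+a)-f(x)\ge|a|^2 .$$

For small $t$, this forces $|a|\le\delta$. By Lemma 3.1 and Taylor's theorem for $Q$, there is an $L'$ independent of $t$ such that

$$\Gamma(x;a)\ge\lambda(x)\big(Q(x+a)-Q(x)\big)-L'|a|^2\ge\big(\lambda(x)/t-L'\big)|a|^2 .$$

For small $t$, this is positive for all $a\neq0$, uniformly on $\mathcal X$. If $W(x)\ne0$, then $\nabla_Af(x)\ne0$, so staying put is not optimal under a quadratic cost.

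**(3 ⇒ 1).** Assume that statement 1 fails. We construct below a regular model with a positive feature density, and a vector $\eta\in\mathbb R^A$, such that:

- $W\ne0$ almost everywhere, and $\eta\cdot W=0$ everywhere;
- on the line $x+\mathbb R\eta$, within a distance of $x$ that is locally bounded in $x$, the field takes two nonzero values that are not positive multiples of each other.

Given such a model, let $f$ be bounded and $C^1$. Suppose that, under each quadratic cost with $c\ge|a|^2$, it harms almost no one in a large open ball. Scaling the cost by $1/t$ is the same as scaling $f$ by $t$. So (3) and continuity give $W^\top B\nabla f\ge0$ throughout the ball, for every $B$ positive definite on $\mathbb R^A$.

It follows that $\nabla_Af$ is a nonnegative multiple of $W$ wherever $W\ne0$. Otherwise some $d\in\mathbb R^A$ has $d\cdot W>0>d\cdot\nabla f$, and a $B$ close to $dd^\top$ violates the inequality.

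Hence $\eta\cdot\nabla f=0$ on the ball, so $\nabla_Af$ is constant along lines in direction $\eta$. By the second property, this constant is zero on every such line through the unit ball, provided the large ball is large enough. Under a sufficiently steep quadratic cost, no one within distance $1/2$ of the origin then moves. So $f$ is not ungameable on the closure of the large ball.

It remains to build the model. All noises are standard normal unless specified. A node *relays* if it equals its predecessor on a chosen path plus noise. Every node not mentioned is pure noise. There are three cases, and the two properties can be read from the displayed field in each.

*Case 1: some $j\in A\cap S$ differs from the first node $i$ of some route.* Let the mediators of that route relay, and let $l$ be its last node before $Y$. Set $Y=\Xi X_l+T$, where $(\Xi,T)$ is $(1,0)$ or $(-1,T')$ with equal probability. Pick a symptom $z$ that equals $j$ or is a child of $j$. Give it density (7), with $b=e_z$ if $z=j$ and $b=e_z+e_j$ otherwise. Then

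$$W=\frac{\cos\theta}{4+\cos\theta}\,e_i,\qquad\theta=x_l+b\cdot x .$$

Since $l$ is either $i$ or frozen, $l\ne j$. Take $\eta=e_j$.

*Case 2: on some route from $i$, a node $l$ after the second has a manipulable parent $j\ne i$.* The predecessor $m$ of $l$ is a mediator. Give $l$, which may be $Y$, the equation $\frac12(X_m+X_j)^2+U_l$. Let the other nodes of the route after $i$ relay. Then

$$W=(x_m+x_j)(e_i+e_j).$$

Take $\eta=e_j-e_i$.

*Case 3: neither of the above holds.* As (i) fails, the second node $k$ of some route has two manipulable parents $i\ne j$. Both start routes, so the exclusion of Case 1 gives $A\cap S=\emptyset$. As (ii) fails, some route begins with an edge $r\to l$ with $l\ne k$. Exchanging $i$ and $j$ if necessary, assume $r\ne i$.

If $l$ lay on the route from $i$ through $k$, or $k$ lay on the route from $r$, we would be in Case 2. So $k$ and $l$ are mediators. Let $m$ be the first node after $k$ on its route that lies on the route from $r$. Set

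$$X_k=e^{X_i}U_k+X_j,\qquad X_l=-X_r+U_l .$$

Relay both signals to $m$, let $m$ add them and its own noise, and relay the sum along the route from $r$ to $Y$. Then

$$W=(x_k-x_j)\,e_i+e_j-e_r .$$

Take $\eta=e_j$ if $r=j$, and $\eta=e_j+e_r$ otherwise. ∎

Each qualification function above is built from $G$ and the observational distribution. When $A=\mathrm{PA}$, statement 1 coincides with $(\star)$ for every quadratic cost, so knowing the cost does not enlarge the class of good graphs. When every feature is manipulable, statement 1 holds only if the label has no parents or no children.

Mediators can create cycles even in additive noise models, and even when the cost is known.

**Example 5.1.** Let $M_r=V_r+U_r$ for $r=1,2$, and let $Y=M_1V_2-M_2V_1+U_Y$. Only $V$ is manipulable, at cost $\frac12|a|^2$. Then

$$\Gamma(x;a)=(v_2-m_2)\,a_1+(m_1-v_1)\,a_2 .$$

The orbits of $W$ are circles around $v=m$. By Lemma 4.1, the gains and losses from any classifier cancel on each circle.

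## 6 Discussion

MMH showed that incentive design needs causal knowledge. For individual guarantees, the causal graph and the observational distribution already determine which way each person should move. The remaining obstacle is that a common score can only send people along a gradient. Theorems 4.1 and 5.1 say on which graphs this obstacle can arise.

The results have limits. They concern smooth labels and models without hidden common causes. The positive results use small rewards, and how small depends on curvature that data cannot reveal (Example 3.1). The negative results show that a bad graph carries bad models, not that all of its models are bad. We have not classified the case of a known cost with frozen mediators, and we leave binary labels open.

## A Missing Proofs

**Proof of Lemma 3.1.** *Conditional law of the noises.* Generate the nodes in topological order. Each noise is independent of the past and affects later nodes only through its own node. No mediator is a child of $Y$, and $y$ enters the conditional laws of the features only through $K$.

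Consequently, given $X=x$, the noise $U_Y$ and the mediator noises are independent. A mediator's noise has its conditional law given that mediator and its parents. The law of $U_Y$ is its prior reweighted by $K(x,g)/N(x)$. Without mediators this gives (2), and the estimate follows from Taylor's theorem. In general we proceed as follows.

*The remainder.* Fix the noises. Among the frozen parents of route nodes, only mediators respond to the action. Their counterfactual values are smooth in $a$ and equal their factual values at $a=0$.

While $|a|\le1$ and all mediators are within $1$ of their factual values, Assumption 3.1(3) and the chain rule bound their first two derivatives in $a$ by a constant depending only on $\mathcal X$. By continuity, they stay in this range for $|a|\le\delta$, for some $\delta$ depending only on $\mathcal X$.

By parts 1 and 2 of the assumption, the supremum over $|a|\le\delta$ of the second derivative of the counterfactual label then has conditional expectation bounded on $\mathcal X$. Taylor's theorem gives the remainder $L|a|^2$.

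*The linear term.* The derivative in $a_i$ at zero is a sum over routes from $i$ of products of partial derivatives of structural equations. Each product uses each noise at most once, so its conditional expectation factors. An edge $l\to Y$ contributes $\psi_l/N$.

For an edge $l\to k$ into a mediator, we use the argument behind the identity of Hoderlein and Mammen. Let $\zeta$ be smooth with compactly supported derivative. For parent values $\pi$,

$$\mathbb E\,\zeta(g_k(\pi,U_k))=\zeta(+\infty)-\int\zeta'(s)F_k(s\mid\pi)\,ds .$$

Differentiating in $\pi_l$, which Assumption 3.1(3) permits, gives

$$\int\zeta'(s)\,\mathbb E[\partial_lg_k\mid g_k=s]\,p_k(s\mid\pi)\,ds=-\int\zeta'(s)\,\partial_lF_k(s\mid\pi)\,ds .$$

As $\zeta'$ is arbitrary, the edge contributes $-\partial_lF_k/p_k$ for almost every $s$. The linear term is thus $W(x)\cdot a$. ∎

**Proof of Proposition 4.1.** We make one periodic orbit attracting. Start from the model of Theorem 4.1(b) and a periodic orbit through a point $x_0$. The orbit lies in the affine space $\mathcal L=x_0+B\,\mathbb R^{\mathrm{PA}}$. On $\mathcal L$, the vector $v$ is a coordinate system, because $B_{\mathrm{PA},\mathrm{PA}}$ is invertible.

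Let $\rho(v)$ be smooth, compactly supported, and equal near the orbit to the squared distance from it. On the third branch of the equation for $Y$, subtract $\mu\rho(V)$, where $\mu>0$. The uniform phase $T'$ still averages the cosine to zero. So the new field is

$$\widetilde W=W-2\mu\nabla\rho/D,$$

with $W$ and $D$ as in (8).

Near the orbit, $\nabla\rho$ has length $2\sqrt\rho$ and is normal to the orbit at the nearest point. At that point $BW$ is tangent to the orbit. Hence on $\mathcal L$ we have $\nabla\rho^\top BW=O(\rho)$, while $\nabla\rho^\top B\nabla\rho$ is at least a positive constant times $\rho$.

Choose $\mu$ large, and then a thin closed tube $\mathcal T\subset\mathcal L$ around the orbit. The field $B\widetilde W$ is nonzero on $\mathcal T$ and points strictly inward on its boundary.

The field $W'$ of any regular model on $G$ takes values in $\mathbb R^{\mathrm{PA}}$, so $BW'$ is tangent to $\mathcal L$. If $W'$ is close to $\widetilde W$ on $\mathcal T$, then $BW'$ is also nonzero on $\mathcal T$ and points inward. At a maximizer of $f$ on $\mathcal T$, the derivative of $f$ along $BW'$ is therefore at most zero. Equation (3) completes the proof. ∎
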